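# A Tight Communication/Computation Tradeoff for Deterministic Distributed Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much computation a network must spend to save communication. Each of $n$ nodes has subgradient access to its own $L$-Lipschitz convex function, and the nodes minimize the average over a ball of radius $R$ to accuracy $\epsilon=LR/\kappa$, with $\kappa\ge10$. We prove that, in sufficiently high dimension, every deterministic algorithm using $K$ communication rounds and $W$ subgradients in total has $KW=\Omega(n\kappa^3)$. This holds even on a complete graph with messages of unlimited length. It extends to randomized algorithms with a fixed computation schedule and feasible query points, but not to all randomized algorithms. A matching algorithm shows that the optimal deterministic work is $\Theta(n\kappa+\kappa^2+n\kappa^3/K)$ on every graph with spectral gap $\gamma$, for all $K\ge27\kappa/\sqrt\gamma$. Thus, on complete graphs and expanders with $n$ and $\kappa$ large, no deterministic method is optimal in both rounds and work. If only $b$ nodes may compute at once, there is a regime in which the best deterministic speedup is of order $\sqrt b$.

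## I. Introduction

Must a network that communicates less also compute more, and if so, at what rate of exchange? We consider these questions for the problem

$$
\underset{x\in\mathcal X}{\text{minimize}}\quad F(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

where node $i$ holds a convex, $L$-Lipschitz function $f_i$ and $\mathcal X$ has radius $R$. For a target accuracy $\epsilon$, write $\kappa=LR/\epsilon$. We count the communication rounds $K$ and the total number $W$ of local subgradients, so that $W/n$ is the number of passes over the data.

Tsianos, Lawlor and Rabbat [1] weighed these two resources for distributed dual averaging (DDA) [2] by varying the number of processors and the intervals between consensus steps. Up to logarithms, each of their guarantees calls for at least order $\kappa^2$ rounds and $\kappa^2$ passes. Communication sliding [3] and the multi-step primal-dual method [4] later reduced the rounds to $O(\kappa)$ on well-connected graphs, still with $O(\kappa^2)$ passes.

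The known lower bounds treat each resource separately. Order $\kappa$ rounds are necessary [4], [5]. So are $\kappa^2$ sequential subgradient evaluations [6], [7]. Deterministic methods also need order $n\kappa$ evaluations in total [8]. These bounds leave room for a method with $K=O(\kappa)$ and $W=O(n\kappa+\kappa^2)$. Indeed, with a proximal oracle, $O(\kappa)$ rounds and $O(n\kappa)$ oracle calls are achieved together [8]. The bounds for intermittent communication in [7], [9] do not decide the matter, because there all machines sample from the same objective.

We show that, with subgradients, the two resources constrain each other. In high dimension, every deterministic algorithm satisfies

$$
\text{rounds}\times\text{passes}=\Omega(\kappa^3). \tag{2}
$$

At $K=O(\kappa)$, this raises the previous lower bound on work by a factor of order $\min\{n,\kappa\}$. We also construct a method that attains (2) along the whole tradeoff curve. The product $\kappa^4$ obtained in [1] can therefore be improved to $\kappa^3$, and no choice of topology, step size, communication schedule or deterministic update rule improves it further. We know of no earlier product bound for this problem. The table gives orders of magnitude for a constant spectral gap.

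| | Rounds $K$ | Passes $W/n$ |
|---|---|---|
| DDA with interval $h$, ignoring logarithms [1] | $\kappa^2$ | $h\kappa^2$ |
| Sliding and multi-step primal-dual [3], [4] | $\kappa$ | $\kappa^2$ |
| Earlier deterministic lower bounds [4]–[8] | $\kappa$ | $\kappa+\kappa^2/n$ |
| **Deterministic lower bound (Theorem 1)** | any $K$ | $\kappa^3/K$ |
| **Algorithm (Theorem 3)**, $1\le s\le\min\{n,\kappa\}$ | $s\kappa$ | $\kappa^2/s$ |

Section II fixes the model. Section III proves the lower bound, and Section IV gives the matching algorithm. Section V converts both into running times, and Section VI discusses their limits. Three proofs are deferred to the Appendix.

## II. Distributed Nonsmooth Convex Optimization

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and norms are Euclidean. The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, contains $0$, and lies in the ball of radius $R$ about $0$. An *instance* is a list of convex $L$-Lipschitz functions $f_i:\mathbb R^d\to\mathbb R$. No similarity between them is assumed.

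The nodes form a connected graph $G$. We are given a symmetric doubly stochastic matrix $P$ whose off-diagonal entries vanish outside the edges of $G$. Its second largest eigenvalue is $\lambda_2<1$, and we put $\gamma=\min\{1,1-\lambda_2\}$. All nodes know $\mathcal X,L,R,\epsilon,G$ and $P$.

### A. Algorithms and Budgets

A *query* by node $i$ at $x$ returns $f_i(x)$ and a subgradient of $f_i$ at $x$. As in [1], the unit of computation is thus a subgradient of an entire local objective.

In round $t$, node $i$ makes $h_{i,t}\ge0$ queries, one after another, and then exchanges messages with its neighbors. The query points, the messages and the decision to stop querying may depend arbitrarily on what the node has seen. After the last round, node $i$ outputs $\hat x_i\in\mathcal X$. We measure

$$
\mathrm{Err}=\frac1n\sum_{i=1}^nF(\hat x_i)-\min_{\mathcal X}F.
$$

If a common output is wanted, the $\hat x_i$ can be averaged over a spanning tree in $2\operatorname{diam}(G)$ further rounds. This needs no queries and does not increase the error.

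An algorithm has *budgets* $(K,T,W)$ if, on every instance, it uses at most $K$ rounds and

$$
\sum_t\max_i h_{i,t}\le T,\qquad \sum_t\sum_i h_{i,t}\le W.
$$

We call $T$ the *depth* and $W$ the *work*. For DDA, $T$ is the number of iterations and $W=nT$.

## III. Communication/Computation Lower Bound

In this section $\mathcal X$ is the ball of radius $R$. We allow a complete graph and unlimited messages. We also let each query return the whole subdifferential, so the result does not depend on an unfavorable choice of subgradient.

**Theorem 1.** *Let $\kappa\ge10$ and $d\ge W+n+\kappa^2$. If a deterministic algorithm with budgets $(K,T,W)$ has $\mathrm{Err}\le\epsilon$ on every instance, then*

$$
KW\ge\frac{n\kappa^3}{12000},\qquad K\ge\frac{\kappa}{30},\qquad T\ge\frac{\kappa^2}{100},\qquad W\ge\frac{n\kappa}{30}. \tag{3}
$$

The first inequality is the new one. The others are the known bounds, which our construction also yields.

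Set $N=\lceil\kappa/5\rceil-1$, so that $N\ge\kappa/10$, $N^2+N\le\kappa^2$ and $\epsilon<LR/(5N)$. We will prove

$$
T>N^2,\qquad K\ge\frac N3,\qquad W\ge N\left\lfloor\frac n2\right\rfloor(h+1),\quad\text{where } h=\left\lfloor\frac{N^2}{K+N}\right\rfloor. \tag{4}
$$

These imply (3), because $\lfloor n/2\rfloor\ge n/3$ and $h+1\ge N^2/(K+N)\ge N^2/(4K)$. After rescaling arguments and values, we may assume $L=R=\sqrt{2N}$. Then $\epsilon<2/5$.

### A. Hard Instances

We start from a chain of $N$ links that must be discovered in order [5]. Following Woodworth and Srebro [8], each link is given to the half of the nodes that look for it last. This costs the algorithm about $n/2$ queries per link.

The new step is to make each look expensive. We cover the next link with *decoys*, which have staggered offsets as in Nemirovski's function [6]. A node must get past $h$ decoys before learning whether it holds the link. All nodes meet the same decoys, but they cannot share what they learn until the round ends. At that point new decoys take over. The ball has room for $N^2$ decoys, which explains the value of $h$ in (4).

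Let $\delta=1/(5N)$ and $\sigma=\delta/(N^2+1)$. An instance is specified by:

- orthonormal vectors $v_1,\dots,v_N,u_1,\dots,u_D$, with $D\le N^2$;
- sets $S_1,\dots,S_N\subseteq[n]$, each of size at least $n/2$;
- sets $U_1,\dots,U_D\subseteq[n]$ and stages $1\le J_1\le\dots\le J_D\le N$.

Put $\xi_0(x)=1$ and $\xi_j(x)=\langle v_j,x\rangle$. Define the links, their partial sums, and the decoys by

$$
\begin{aligned}
\phi_j(x)&=\max\{0,\ \xi_{j-1}(x)-\xi_j(x)-\delta\},\\
\Phi_i^J(x)&=\sum_{j<J:\ i\in S_j}\phi_j(x),\\
\psi_{i,q}(x)&=\Phi_i^{J_q}(x)+\xi_{J_q-1}(x)-\sqrt N\langle u_q,x\rangle-q\sigma.
\end{aligned}
$$

The local objectives are

$$
f_i=\max\Big\{\Phi_i^{N+1},\ \max_{q:\ i\in U_q}\psi_{i,q}\Big\}, \tag{5}
$$

where an empty maximum is $-\infty$.

**Regularity.** Each $f_i$ is a maximum of affine functions. With $v_0=0$, their gradients have one of the forms

$$
\sum_{j\le N}a_j(v_{j-1}-v_j),\qquad \sum_{j<J_q}a_j(v_{j-1}-v_j)+v_{J_q-1}-\sqrt N u_q,
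$$

where $a_j\in\{0,1\}$. In both forms, every $v_j$ has a coefficient in $[-1,1]$. The squared norm is therefore at most $2N$, so $f_i$ is convex and $L$-Lipschitz.

**Error.** We have $f_i\ge0$. The point $x^*=\sum_jv_j+N^{-1/2}\sum_qu_q$ has squared norm at most $2N$. At $x^*$ all links vanish and all decoys are negative, so $\min_{\mathcal X}F=0$. Since each link belongs to at least half of the nodes,

$$
F(x)\ge\frac12\sum_{j=1}^N\phi_j(x)\ge\frac{1-\xi_N(x)-N\delta}{2}=\frac25-\frac{\xi_N(x)}2. \tag{6}
$$

**What a query reveals.** Let $1\le J\le N$ and $0\le Q\le D$ be such that $J_q\le J$ for $q\le Q$ and $J_q\ge J$ for $q>Q$. The truncation

$$
f_i^{J,Q}=\max\Big\{\Phi_i^J,\ \max_{q\le Q:\ i\in U_q}\psi_{i,q}\Big\}
$$

depends only on the first $J-1$ links and the first $Q$ decoys. Suppose that $x$ is orthogonal to $v_J,\dots,v_N,u_{Q+1},\dots,u_D$, and that one of the following holds:

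- **(a)** $Q\ge1$, $J_Q=J$, $i\in U_Q$, and $x\perp u_Q$;
- **(b)** $i\notin S_J$, and $i\notin U_q$ for every $q>Q$ with $J_q=J$.

Appendix A shows that

$$
f_i(y)=f_i^{J,Q}(y)\qquad\text{whenever }\|y-x\|<\rho:=\sigma/L. \tag{7}
$$

In particular, the two functions have the same value and subdifferential at $x$.

### B. The Adversary

We build the instance while simulating the algorithm. The adversary keeps a stage $J$, a decoy count $Q$, and a set $O$ of *open* nodes. Initially $J=1$, $Q=0$ and $O=[n]$. Every query is answered from the current truncation $f_i^{J,Q}$.

A node is *busy* if its next action in the current round is a query. Once it stops being busy, it makes no more queries in that round. Nodes do not interact within a round, so we may serve them in any order. A *fresh* vector is a unit vector orthogonal to all vectors already chosen and all query points already submitted.

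The adversary has three moves.

- **Decoy.** Collect the next query of every busy open node. Increase $Q$ by one, choose a fresh $u_Q$, and set $J_Q=J$ and $U_Q=O$. Then answer the collected queries.
- **Release.** Take a node and remove it from $O$ if it is open, subject to keeping $|O|\ge\lceil n/2\rceil$. Answer its queries until it is no longer busy.
- **Link.** Set $S_J=O$ and choose a fresh $v_J$. Increase $J$ by one and reset $O=[n]$. If now $J=N+1$, stop.

When no node is busy, the adversary may deliver the messages and end the round.

As long as $Q\le N^2$, the simulation can be *completed* to an instance of the form (5). Set $D=Q$. If $J\le N$, also set $S_J=O$, set $S_j=[n]$ for $j>J$, and choose fresh $v_J,\dots,v_N$.

All answers given are correct for the completed instance. Indeed, each query point is orthogonal to every vector chosen after its submission. A query in a decoy move therefore satisfies (a). A query in a release move satisfies (b), because $O$ only shrinks during a stage. By (7), the simulated queries are part of the true run on the completed instance.

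To see that fresh vectors exist, halt the simulation if a $(W+1)$st query is ever answered. Up to that moment at most $W+n$ points have been submitted, and $d\ge W+n+N^2+N$ leaves room for every choice. Completing the instance would then contradict the work budget, so this halt never occurs.

Finally, we record the consequence of accuracy:

$$
\text{the simulation cannot finish the last round with }J\le N\text{ and }Q\le N^2. \tag{8}
$$

Otherwise we could complete the instance with $v_N$ also orthogonal to the $n$ outputs. By (6), every output would have error at least $2/5>\epsilon$.

### C. Simple Case: Only Decoys

Suppose that $T\le N^2$. In each round, make decoy moves until no node is busy. Round $t$ then uses $\max_ih_{i,t}$ moves. An $(N^2+1)$st move is never needed, since completing the instance just before it would give a run of depth greater than $T$. The simulation therefore finishes with $J=1$ and $Q\le N^2$, contradicting (8). Hence $T>N^2$.

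### D. General Case: Decoys and Links

Now let the adversary repeat the following *block*, always serving eligible nodes in order of index.

1. Make $h$ decoy moves.
2. While $|O|>\lceil n/2\rceil$ and some open node is busy, release such a node.
3. If $|O|=\lceil n/2\rceil$, make a link move and stay in the same round. Otherwise no open node is busy: release the remaining busy nodes and end the round.

Each block ends a stage or a round. There are thus at most $K+N$ blocks, and $Q\le(K+N)h\le N^2$. By (8), all $N$ stages are completed.

Each stage removes exactly $\lfloor n/2\rfloor$ nodes from $O$. A node removed in step 2 was open and busy throughout step 1 of the same block. It therefore makes at least $h+1$ queries in that block. Different removals account for disjoint sets of queries, so

$$
W\ge N\lfloor n/2\rfloor(h+1).
$$

A removed node makes no further queries in its round, so each node is removed at most once per round. This gives $nK\ge N\lfloor n/2\rfloor$, and hence $K\ge N/3$. We have proved (4), and with it Theorem 1. ∎

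### E. Randomized Algorithms with a Fixed Schedule

Say that an algorithm has a *fixed schedule* if the numbers $h_{i,t}$ depend neither on the instance nor on random choices. All the schedules in [1] are of this kind, as is cyclic participation with prescribed numbers of local steps.

**Theorem 2.** *Let $\kappa\ge20$, and let $d$ be sufficiently large in terms of $n$, $W$ and $\kappa$. Suppose that a randomized algorithm with budgets $(K,T,W)$ has a fixed schedule, queries only points of $\mathcal X$, and has $\mathbb E\,\mathrm{Err}\le\epsilon$ on every instance. Then (3) holds with $\kappa/2$ in place of $\kappa$.*

The proof is in Appendix B. Some restriction on randomization is necessary. On a complete graph, the stochastic subgradient method with one uniformly random node per round has expected error at most $\epsilon$ with $K=W=\lceil\kappa^2\rceil$. This violates the product bound when $n$ is much larger than $\kappa$.

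## IV. Matching Upper Bound: Sparse Computation

The hard instances make many nodes repeat the same work. To avoid this repetition, we let a group of nodes share one iterate, which they update in turn. Larger groups need more rounds and less work.

**Theorem 3.** *Let $\kappa\ge1$ and $K\ge27\kappa/\sqrt\gamma$. In every dimension, there is a deterministic algorithm on $G$ with $\mathrm{Err}\le\epsilon$, at most $K$ rounds, and*

$$
T\le70\kappa^2,\qquad W\le59n\kappa+48\kappa^2+2112\,\frac{n\kappa^3}{K}. \tag{9}
$$

*It has a fixed schedule, and each message contains at most two vectors in $\mathbb R^d$.*

Passing an iterate between nodes comes from incremental subgradient methods [10], [11], and multiple tokens are studied for smooth problems in [12]. We couple the tokens by an extrapolated primal-dual iteration [13], in the spirit of [3], [4]. The use of Chebyshev polynomials for consensus follows [4].

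### A. The Algorithm

Fix positive integers $M$, $H$ and $s\le n$. The algorithm runs for $M$ *epochs*, and every node makes $H$ queries per epoch. Thus $W=nMH$.

**Consensus.** Let $\nu=\lceil\sqrt{2/\gamma}\rceil$, and let $C_\nu$ be the Chebyshev polynomial of degree $\nu$. Define

$$
\pi(\mu)=\frac{C_\nu\big((2+\gamma-2\mu)/(2-\gamma)\big)}{C_\nu\big((2+\gamma)/(2-\gamma)\big)},\qquad \Lambda=\frac34\big(I-\pi(I-P)\big).
$$

The denominator is at least $C_\nu(1+\gamma)\ge1+\nu^2\gamma\ge3$. Hence $\pi(0)=1$ and $|\pi|\le1/3$ on $[\gamma,2]$. It follows that $\Lambda$ is symmetric, $\Lambda\mathbf 1=0$, and its other eigenvalues lie in $[1/2,1]$. Multiplication by $\Lambda$ takes $\nu$ rounds.

**Routes.** A depth-first traversal of a spanning tree, without its final return to the root, is a walk with $2n-2$ positions that visits every node. Cut it into $B=\lceil(2n-2)/s\rceil\le3n/s$ consecutive routes of at most $s$ positions. Each route has a *token*, which is a vector initialized to $0$ and never reset.

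Tokens travel along their routes during the first $s$ rounds of an epoch and return during the next $s$. A node works only at its first position in the full walk, on the token that passes that position going forward. Each node therefore works exactly once per epoch. The walk uses each directed edge at most once, so an edge carries at most one token in each direction per round.

**Updates.** Set $\beta=2L/R$ and $\eta=\frac{R}{2L}\sqrt{B/W}$. Let $\Pi_{\mathcal X}$ denote projection onto $\mathcal X$, and let $\Pi_L$ denote projection onto the ball of radius $L$ about $0$. Node $i$ stores vectors $w_i,y_i,\theta_i$, initially zero. Write $c_i^e=y_i^e-\theta_i^e$, with $c_i^0=c_i^{-1}=0$. In epoch $e$, compute

$$
w_i^e=\Pi_{\mathcal X}\Big(w_i^{e-1}-\frac{2c_i^{e-1}-c_i^{e-2}}{2\beta}\Big),\qquad y_i^e=y_i^{e-1}+\beta\sum_j\Lambda_{ij}w_j^e. \tag{10}
$$

When node $i$ works on its token $x$, it repeats the following step $H$ times:

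$$
g\in\partial f_i(x),\qquad z=\Pi_L\big(\theta_i^{e-1}+\beta(x-w_i^e)\big),\qquad x\leftarrow\Pi_{\mathcal X}\big(x-\eta(g+z)\big). \tag{11}
$$

It then sets $\theta_i^e$ to the average of these $H$ values of $z$. Its final output is $\hat x_i=\frac1M\sum_{e=1}^Mw_i^e$.

The vector $y^e$ is not needed until the next epoch, so consensus runs while the tokens travel. An epoch takes $\max\{2s,\nu\}$ rounds and has depth at most $sH$.

### B. Choice of Parameters

Appendix C proves that

$$
\mathrm{Err}\le\frac{5LR}{M}+2LR\sqrt{\frac BW}\le\frac{5LR}{M}+2LR\sqrt{\frac{3}{sMH}}. \tag{12}
$$

The second term depends on the average number of steps per token, although these steps are taken on different functions. Choose

$$
M=\lceil10\kappa\rceil,\qquad s=\min\Big\{\Big\lfloor\frac K{2M}\Big\rfloor,\ n,\ \lceil\kappa\rceil\Big\},\qquad H=\Big\lceil\frac{48\kappa^2}{sM}\Big\rceil.
$$

Both terms on the right of (12) are then at most $\epsilon/2$.

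We have $M\le11\kappa$ and $2\le\nu\le(1+\sqrt2)/\sqrt\gamma$, so $K\ge M\nu\ge2M$. Thus $s\ge1$, and the number of rounds is $M\max\{2s,\nu\}\le K$. Since $1/s\le44\kappa/K+1/n+1/\kappa$, the estimates

$$
T\le Ms+48\kappa^2,\qquad W\le nM+\frac{48n\kappa^2}{s}
$$

give (9). This proves Theorem 3. ∎

Every work budget is also a depth budget, so Theorem 1 gives $W\ge\kappa^2/100$ as well. Combining the two theorems yields the tradeoff curve.

**Corollary 4.** *Let $\kappa\ge10$ and $K\ge27\kappa/\sqrt\gamma$. Over a ball in sufficiently high dimension, the least work with which a deterministic $K$-round algorithm on $G$ guarantees accuracy $\epsilon$ is*

$$
\Theta\Big(n\kappa+\kappa^2+\frac{n\kappa^3}{K}\Big), \tag{13}
$$

*with absolute constants.*

The topology enters only through the range of $K$. When $\gamma$ is bounded below, as for complete graphs and expanders, the least number of rounds is $\Theta(\kappa)$, and it forces work $\Theta(n\kappa^2)$. The least work forces $\Omega(\kappa\min\{n,\kappa\})$ rounds. A periodic schedule attains the whole curve, so growing intercommunication intervals cannot improve on it by more than a constant factor in the worst case.

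## V. Consequences for Running Time

### A. Time Model

We use the units of [1]. A query takes $1/n$ time units, and each round on a $k$-regular graph is charged $kr$ time units for communication, where $r>0$. Charging twice as much for our two-vector messages changes only constants.

We add one parameter to describe a shared cluster: at most $b$ nodes may compute at any instant, where $1\le b\le n$. Nodes still learn about one another only through the exchanges. The model of [1] is the case $b=n$.

The computation in round $t$ takes at least the larger of $\frac1n\max_ih_{i,t}$ and $\frac1{nb}\sum_ih_{i,t}$. It takes at most their sum if a waiting node starts whenever a slot is free, because all slots are then occupied until the last node to finish has started.

**Corollary 5.** *Let $\kappa\ge10$, and let $G$ be $k$-regular with $\gamma$ bounded below by a positive constant. Over a ball in sufficiently high dimension, the optimal worst-case time of deterministic algorithms in this model is*

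$$
\tau(\epsilon)=\Theta\left(\frac{\kappa^2}{n}+kr\kappa+\frac\kappa b+\sqrt{\frac{kr\kappa^3}{b}}\right). \tag{14}
$$

*Proof.* An algorithm that always finishes by time $\tau$ has budgets $K\le\tau/(kr)$, $T\le n\tau$ and $W\le nb\tau$. The four inequalities in (3) give the four terms. In particular, the product bound gives $\tau^2\ge kr\kappa^3/(12000b)$.

Conversely, apply Theorem 3 with $K=\big\lceil27\kappa/\sqrt\gamma+\sqrt{\kappa^3/(bkr)}\big\rceil$. Its running time is at most $T/n+W/(nb)+2Kkr$, and (9) gives (14). ∎

### B. Number of Active Processors

**Dedicated cluster.** When $b=n$, the last term of (14) is the geometric mean of the first two. The time reduces to $\tau_0=\kappa^2/n+kr\kappa$, in agreement with [4]. This explains why the tradeoff does not appear when only parallel time on $n$ dedicated processors is counted.

**Shared cluster.** For smaller $b$, the last two terms can dominate. While they do, the speedup is linear in $b$ up to $b\approx1/(kr\kappa)$ and proportional to $\sqrt b$ afterwards. It stops when the time reaches order $\tau_0$, which happens at

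$$
b_{\mathrm{opt}}=\Theta\Big(\max\Big\{1,\ \frac{\kappa}{\tau_0},\ \frac{kr\kappa^3}{\tau_0^2}\Big\}\Big).
$$

For example, let $kr=1$ and $b\le\kappa\le n$. The optimal time is then $\Theta(\kappa^{3/2}/\sqrt b)$. Any method that makes order $\kappa^2$ passes, as those in [1], [3], [4] do, takes time $\Omega(\kappa^2/b)$.

## VI. Conclusions and Future Work

For deterministic Lipschitz convex optimization in high dimension, rounds and passes over the data trade at an inverse rate, with product of order $(LR/\epsilon)^3$, until one of them reaches its own minimum.

The lower bound uses worst-case local objectives and a large dimension. It does not cover a random partition of the data or randomly chosen workloads. For the latter, we expect bias-reduced proximal estimators [15] to permit much less work even with few rounds, but we have not proved this. Another question is how the curve changes with smoothness. For smooth functions on a complete graph, accelerated gradient descent already attains the optimal deterministic work [8] with one round per pass.

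## Appendix

### A. Proof of equation (7)

Since links are nonnegative, $f_i\ge f_i^{J,Q}$ everywhere. For the reverse inequality, fix $y$ with $\|y-x\|<\sigma/L$. We repeatedly use the following fact: a linear form of norm at most $L=\sqrt{2N}$ that vanishes at $x$ is less than $\sigma$ at $y$.

For $j>J$, this gives $\xi_{j-1}(y)-\xi_j(y)<\sigma\le\delta$, so $\phi_j(y)=0$. For a decoy with $J_q>J$, it gives $\xi_{J_q-1}(y)-\sqrt N\langle u_q,y\rangle<\sigma$, and therefore

$$
\psi_{i,q}(y)\le\Phi_i^{J_q}(y)\le\Phi_i^{N+1}(y).
$$

It remains to bound $\Phi_i^{N+1}(y)$ and those decoys of node $i$ with $q>Q$ and $J_q=J$.

In case (b), there are no such decoys, and $\Phi_i^{N+1}(y)=\Phi_i^J(y)$ because $i\notin S_J$.

In case (a), $\psi_{i,Q}$ is one of the terms of $f_i^{J,Q}$. For $q>Q$ with $J_q=J$,

$$
\psi_{i,q}(y)-\psi_{i,Q}(y)=\sqrt N\langle u_Q-u_q,y\rangle-(q-Q)\sigma<0.
$$

Moreover,

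$$
\Phi_i^{N+1}(y)\le\max\big\{\Phi_i^J(y),\ \Phi_i^J(y)+\xi_{J-1}(y)-\xi_J(y)-\delta\big\}.
$$

Subtracting $\psi_{i,Q}(y)$ from the second entry leaves $\langle\sqrt Nu_Q-v_J,y\rangle-(\delta-Q\sigma)$. This is negative because $\delta-Q\sigma\ge\sigma$. Every term of (5) is thus at most $f_i^{J,Q}(y)$. ∎

### B. Proof of Theorem 2

We use random orthonormal vectors, as in [7], [8]. Let $N=\lceil\kappa/10\rceil-1\ge\kappa/20$ and rescale so that $L=R=\sqrt{2N}$. Then $\epsilon<1/5$. It suffices to prove (4), so suppose that one of its inequalities fails.

Run the strategy of Section III-C if $T\le N^2$, and that of Section III-D otherwise. Because the schedule is fixed, which nodes are busy does not depend on the answers or on the algorithm's random choices. The sequence of moves and all the data $S_j,U_q,J_q$ are therefore fixed. The counting in those sections shows that the last round finishes with $J\le N$ and $Q\le N^2$.

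Replace each fresh vector, including those of the completion, by a uniformly random unit vector orthogonal to the vectors already chosen. The resulting instance is independent of the algorithm's random choices.

Let $x$ be a query point or an output in the simulation. It is determined by the algorithm's random choices and the vectors chosen before its submission. Given these, each later vector is uniform on the unit sphere of a subspace of dimension at least $d-N-N^2$. Let $x'$ be the projection of $x$ onto the span of the later vectors. Then

$$
\mathbb E\|x'\|^2\le\frac{(N+N^2)R^2}{d-N-N^2}.
$$

Take $d\ge(N+N^2)\big(1+4(W+n)R^2/\rho^2\big)$. By Markov's inequality and a union bound, with probability at least $3/4$ all of these at most $W+n$ points satisfy $\|x'\|<\rho$.

On this event, apply (7) with center $x-x'$ to each query point $x$. Every simulated answer is correct, so the simulation is the true run. The vector $v_N$ is chosen after the outputs, so $\xi_N(\hat x_i)<\rho\le1/10$ for every $i$. By (6), $\mathrm{Err}\ge7/20$.

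Since the error is always nonnegative, its expectation is at least $\frac34\cdot\frac7{20}>\frac15$. Some fixed instance therefore has expected error greater than $\epsilon$, a contradiction. ∎

### C. Proof of equation (12)

For lists $a=(a_1,\dots,a_n)$ of vectors, use the inner product $\langle a,a'\rangle=\frac1n\sum_i\langle a_i,a_i'\rangle$ and its norm. Let $x^*$ minimize $F$ on $\mathcal X$, and identify it with the constant list. Write $\operatorname{av}_e$ for the average over the $nH$ steps (11) of epoch $e$. Within this average, $i$ is the working node and $x$ is the query point.

Fix any list $\theta^*$ with $\|\theta_i^*\|\le L$ for all $i$, and any list $y^*$ with $\sum_iy_i^*=0$ and $\|y^*\|\le2L$. Put

$$
V_\theta=\sum_{e=1}^M\|\theta^e-\theta^{e-1}\|^2,\qquad V_y=\sum_{e=1}^M\|y^e-y^{e-1}\|^2.
$$

We use the usual projection inequality. If $a^+$ is the projection of $a+\alpha p$ onto a closed convex set containing $a^*$, with $\alpha>0$, then

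$$
\langle p,a^*-a^+\rangle\le\frac{\|a^*-a\|^2-\|a^*-a^+\|^2-\|a^+-a\|^2}{2\alpha}. \tag{15}
$$

**The tokens.** This step is the regret calculation of [14]. Since $\|g+z\|\le2L$, a step from $x$ to $x^+$ satisfies

$$
f_i(x)-f_i(x^*)+\langle z,x-x^*\rangle\le\langle g+z,x-x^*\rangle\le\frac{\|x-x^*\|^2-\|x^+-x^*\|^2}{2\eta}+2\eta L^2.
$$

The comparison point $x^*$ is the same at every node, so the distances telescope over the entire life of each token. The sum over all steps is at most $BR^2/(2\eta)+2\eta L^2W=2LR\sqrt{BW}$. Dividing by $nH=W/M$ gives

$$
\sum_e\operatorname{av}_e\big[f_i(x)-f_i(x^*)+\langle z,x-x^*\rangle\big]\le2LRM\sqrt{B/W}. \tag{16}
$$

**The variables $\theta$.** Applying (15) to the definition of $z$ gives

$$
\langle\theta_i^*-z,x-w_i^e\rangle\le\frac{\|\theta_i^*-\theta_i^{e-1}\|^2-\|\theta_i^*-z\|^2-\|z-\theta_i^{e-1}\|^2}{2\beta}.
$$

The right side is concave in $z$, and $\theta_i^e$ is the average of the values of $z$. Jensen's inequality and telescoping yield

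$$
\sum_e\operatorname{av}_e\langle\theta_i^*-z,x-w_i^e\rangle\le\frac{L^2-V_\theta}{2\beta}. \tag{17}
$$

**The variables $y$.** Every list $y^e$ sums to zero. On such lists define $\|a\|_\dagger^2=\langle a,\Lambda^\dagger a\rangle$, where $\Lambda^\dagger$ is the pseudoinverse. Then $\|a\|^2\le\|a\|_\dagger^2\le2\|a\|^2$. By (10),

$$
\begin{aligned}
\langle y^*-y^e,w^e\rangle&=\frac1\beta\big\langle y^*-y^e,\Lambda^\dagger(y^e-y^{e-1})\big\rangle\\
&=\frac{\|y^*-y^{e-1}\|_\dagger^2-\|y^*-y^e\|_\dagger^2-\|y^e-y^{e-1}\|_\dagger^2}{2\beta}.
\end{aligned}
$$

Summing over epochs gives

$$
\sum_e\langle y^*-y^e,w^e\rangle\le\frac{8L^2-V_y}{2\beta}. \tag{18}
$$

**The variables $w$.** By (10) and (15),

$$
\langle2c^{e-1}-c^{e-2},w^e-x^*\rangle\le\beta\big(\|w^{e-1}-x^*\|^2-\|w^e-x^*\|^2-\|w^e-w^{e-1}\|^2\big).
$$

Let $\Delta^e=c^e-c^{e-1}$, so that $\Delta^0=0$ and $c^e=(2c^{e-1}-c^{e-2})+\Delta^e-\Delta^{e-1}$. Summation by parts gives

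$$
\sum_{e=1}^M\langle\Delta^e-\Delta^{e-1},w^e-x^*\rangle=\langle\Delta^M,w^M-x^*\rangle-\sum_{e=1}^M\langle\Delta^{e-1},w^e-w^{e-1}\rangle.
$$

Bound each term on the right using $|\langle a,a'\rangle|\le\|a\|^2/(4\beta)+\beta\|a'\|^2$. The resulting terms in $w$ cancel against the negative terms in the summed projection inequality. Since $\sum_e\|\Delta^e\|^2\le2V_y+2V_\theta$, we obtain

$$
\sum_e\langle y^e-\theta^e,w^e-x^*\rangle\le\beta R^2+\frac{V_y+V_\theta}{2\beta}. \tag{19}
$$

**Combining the bounds.** Add (16)–(19). On the right, $V_y$ and $V_\theta$ cancel. On the left, the terms in $z$, $\theta^e$ and $y^e$ cancel, because

$$
\operatorname{av}_e\langle z,w_i^e-x^*\rangle=\langle\theta^e,w^e-x^*\rangle,\qquad\langle y^e,x^*\rangle=0.
$$

Let $p_i$ be the average of all query points of node $i$. Divide by $M$ and use the convexity of $f_i$. Since $9L^2/(2\beta)+\beta R^2\le5LR$, we get

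$$
\frac1n\sum_if_i(p_i)-F(x^*)+\langle\theta^*,p-\hat x\rangle+\langle y^*,\hat x\rangle\le\frac{5LR}M+2LR\sqrt{\frac BW}. \tag{20}
$$

This holds for all admissible $\theta^*$ and $y^*$, so we may now choose them. Take $\theta_i^*$ of length $L$ in the direction of $p_i-\hat x_i$, or zero if that vector vanishes. The Lipschitz property gives

$$
f_i(p_i)+\langle\theta_i^*,p_i-\hat x_i\rangle\ge f_i(\hat x_i).
$$

Next, let $\bar x=\frac1n\sum_i\hat x_i$ and $\omega=\frac1n\sum_i\|\hat x_i-\bar x\|$. Let $a_i$ be the unit vector in the direction of $\hat x_i-\bar x$, or zero if that vector vanishes, and let $\bar a$ be the mean of the $a_i$. The list $y_i^*=2L(a_i-\bar a)$ is admissible, and $\langle y^*,\hat x\rangle=2L\omega$.

Two more uses of the Lipschitz property give

$$
\frac1n\sum_iF(\hat x_i)\le F(\bar x)+L\omega\le\frac1n\sum_if_i(\hat x_i)+2L\omega.
$$

The left side of (20) is therefore at least $\mathrm{Err}$. Together with $B\le3n/s$ and $W=nMH$, this proves (12). ∎
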